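\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\setlist{nosep,topsep=1ex}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\act}[1]{\mathsf{#1}}

\title{Exploration Is a Barrier to Replicability, but Not to Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In batch learning, every differentially private algorithm with a finite output space can be made replicable at a roughly quadratic cost in samples [Bun et al.\ (2023)]. Hopkins, Liu, Ye and Yoshida (2025) asked whether the need to explore makes replicability harder. They showed that it costs little over the class of all tabular MDPs, and suggested that the private-to-replicable transform extends to reinforcement learning.

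We show that in general exploration is an exponential barrier, and that the transform fails for joint differential privacy, the standard privacy notion in RL. We give a class of horizon-three MDPs, with states and actions of $O(\lambda^2)$ bits, that is learned replicably from $O(1)$ samples of a generative model and jointly privately from $O(\lambda^3)$ episodes. Learning it replicably takes $2^{\Omega(\lambda)}$ episodes. A second class, built from private information retrieval, gives a separation for pure privacy. Both bounds are unconditional. We complement them with a transform that does hold: a learner that keeps its whole sequence of policies private over $n$ episodes can be made to explore replicably in $O(n^3)$ episodes, and the exponent $3$ is optimal.
\end{abstract}

\section{Introduction}

Two laboratories that apply one procedure to fresh data would like to reach one conclusion. Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS22} call an algorithm \emph{replicable} if two runs, with independent data and a shared random string, are likely to return identical outputs. The central structural fact about this notion is its equivalence to differential privacy \cite{GKM21,BGH23}. For any batch task with a finite output space, a private algorithm on $n$ samples yields a replicable one on $\tilde O(n^2)$ samples, however large the domain.

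No such theorem is known in reinforcement learning (RL), where replicable algorithms have been designed one class at a time \cite{KVYZ23,EHKS23,EHK25}. Hopkins, Liu, Ye and Yoshida \cite{HLYY25} identified the underlying issue, namely whether exploration is itself an obstacle to replicability. For low-horizon MDPs with $S$ states and $A$ actions they gave an episodic algorithm on $\tilde O(S^2A)$ samples, which matches their lower bound for parallel sampling. They also considered it likely that some version of the private-to-replicable transform holds for MDPs. This would be a far more general answer to their question. A bound polynomial in $S$ says nothing about structured classes that can be learned in $\mathrm{polylog}(S)$ episodes, and a transform would cover all such classes at once.
\begin{center}
\fbox{\emph{If an environment can be learned privately, can it be learned replicably?}}
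\end{center}

We show that it cannot, in general. There are environments where replicability is free with a generative model and private exploration is cheap, yet replicable learning from episodes takes exponentially long. We then identify a stronger privacy guarantee under which a transform does exist, and determine its cost.

\subsection{Background}

An MDP $\M$ has $S$ states, $A$ actions, horizon $H$, rewards in $[0,1]$ and a fixed initial state. A \emph{policy} assigns an action to each state and step. In the \emph{episodic} setting the learner acts for $H$ steps at a time from the initial state. With a \emph{generative model} it may sample the transition and reward of any state, action and step. An \emph{$(\varepsilon,\delta)$-PAC estimator} for a class of MDPs outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$ on every member of the class. A $(0,\delta)$-PAC estimator finds an exactly optimal policy.

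\begin{definition}[Replicability]
A learner is \emph{$\rho$-replicable} on a class if, on every MDP in the class, two independent runs with a shared random string output the same policy with probability at least $1-\rho$. It has \emph{$\rho$-replicable exploration} if it deploys one policy per episode and, with that probability, the runs agree on all deployed policies as well as the output.
\end{definition}

Our separations rule out much less than this. Call a learner \emph{weakly replicable} on a class if, on every member, two runs output the same $1/2$-optimal policy with probability at least $0.1$. Every $\rho$-replicable $(1/2,\delta)$-PAC estimator with $\rho+\delta\le0.9$ is weakly replicable.

For privacy, each episode belongs to a \emph{user}. A user is an arbitrary rule that gives a reward and a next state in response to every sequence of actions. A random variable is \emph{$(\alpha,\beta)$-private in user $i$} if, whenever two lists of users differ only in position $i$, its laws $P,P'$ satisfy $P(E)\le e^\alpha P'(E)+\beta$ for all events $E$. Privacy is \emph{pure} when $\beta=0$. Throughout, $0<\alpha\le1$.

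\begin{definition}[Privacy in RL]
A learner is \emph{$(\alpha,\beta)$-jointly differentially private} (JDP) \cite{KPRU14,VBKW20} if, for every $i$, the output together with the actions given to all users other than $i$ is $(\alpha,\beta)$-private in user $i$. It is \emph{$(\alpha,\beta)$-policy private} if it deploys one policy per episode, and the output together with the list of deployed policies is $(\alpha,\beta)$-private in every user.
\end{definition}

JDP is the standard definition, and it implies that the output alone is private. Policy privacy is the RL form of the billboard model \cite{HHR16}. It implies JDP, and it is the usual route to proving JDP \cite{VBKW20,CZ22}. Both must hold for all users, including those that no MDP in the class could produce.

\subsection{Our Results}

Our main result separates generative from episodic replicability, and privacy from replicability, on a single class.

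\begin{theorem}[Exponential Separation]\label{thm:main}
Let $\beta,\delta\in(0,1/2]$, let $t=10+2\lceil\log_2(1/\beta)\rceil$, and let $q>t$ be a prime power. There is a class of MDPs with $H=3$ and $S,A\le q^{O(t)}$ such that:
\begin{enumerate}
\item With a generative model, a $0$-replicable $(0,\delta)$-PAC estimator uses $O(\log(1/\delta))$ samples.
\item In the episodic setting, an $(\alpha,\beta)$-JDP $(0,\delta)$-PAC estimator uses $O(\alpha^{-1}\log^3(1/\beta)\log(1/\delta))$ episodes.
\item In the episodic setting, every weakly replicable learner needs at least $\sqrt{q/(60t)}-1$ episodes.
\end{enumerate}
\end{theorem}

The private learner's cost does not depend on $q$. So no function of the private sample complexity and the privacy parameters bounds the replicable sample complexity. Taking $q=2^\lambda$, $\beta=2^{-\lambda}$ and constant $\alpha,\delta$ gives the parameters in the abstract. This also rules out a transform with overhead polynomial in $H$, $\log S$ and $\log A$. There is no conflict with \cite{HLYY25}, whose bound is polynomial in $S$ itself.

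The separation does not depend on allowing $\beta>0$.

\begin{theorem}[Separation for Pure Privacy]\label{thm:pure}
Fix $\alpha$. For all large $\lambda$ there is a class of MDPs with $H=4$ and $\log(SA)\le\lambda^{O(\log\lambda)}$ that has an $(\alpha,0)$-JDP $(0,0.05)$-PAC estimator using $O(\lambda^2/\alpha)$ episodes. Every weakly replicable episodic learner for this class needs $2^{\Omega(\lambda)}$ episodes.
\end{theorem}

Replicability does yield a private \emph{output}, as noted in \cite{HLYY25}. A simple example shows that it does not yield JDP, so the two notions are incomparable.

\begin{proposition}\label{prop:converse}
For every $N\ge2$ there is a class with $H=2$ and $S,A=O(N^2)$ that has a $0$-replicable $(0,0)$-PAC estimator using two episodes. Every $(1,\beta)$-JDP $(1/2,1/2)$-PAC estimator for it needs $\Omega(\min\{\sqrt N,1/\beta\})$ episodes.
\end{proposition}

We next show that the suggestion of \cite{HLYY25} is right for policy privacy. A learner has \emph{$R$ rounds} if its episodes form $R$ blocks of fixed sizes, and it chooses all the policies of a block before the block begins. A learner that deploys $n$ policies has at most $n$ rounds.

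\begin{theorem}[Private-to-Replicable Transform]\label{thm:transform}
Suppose an $(\alpha,\beta)$-policy private learner uses $n$ episodes in $R$ rounds, where $\beta\le\rho^2/(2400Rn)$ and $\rho\in(0,1)$. Then there is a learner that uses $O(n+Rn^2\alpha^2/\rho^2)$ episodes and, on every MDP, has $\rho$-replicable exploration and exactly the same output distribution.
\end{theorem}

For $R=1$ this is the quadratic cost of \cite{BGH23}. For a fully adaptive learner the cost is cubic, and this cannot be avoided.

\begin{theorem}[Cubic Lower Bound]\label{thm:cubic}
For every $k\ge2$ and $\rho\in(0,0.1]$ there is a class with $H=2$ that has, for every $\beta\in(0,1)$, an $(\alpha,\beta)$-policy private $(0,0.05)$-PAC estimator using $O(k\log(k/\beta)/\alpha)$ episodes. Every $(1/2,0.1)$-PAC estimator for it with $\rho$-replicable exploration needs $\Omega(k^3/\rho^2)$ episodes.
\end{theorem}

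Theorems~\ref{thm:main} and~\ref{thm:transform} together also separate JDP from policy privacy exponentially.

\subsection{Our Techniques}

\paragraph{Why the batch transform breaks.} The transform of \cite{BGH23} computes the output distribution of the private algorithm on its dataset, and applies correlated sampling to it. An RL agent cannot compute this distribution, because it never sees what its users would have answered to other actions.

\paragraph{Hidden points.} We hide about $q$ points in the plane $\F_q^2$ and reward the agent for naming one. In each episode the agent draws a polynomial curve and is shown the hidden points on it. The environment chooses the leading coefficient at random, and the agent chooses the others. Finding a hidden point is easy. But two runs receive different leading coefficients, so their curves barely intersect and they almost never find the same point.

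\paragraph{Relays.} Within one run, the agent can pass each new curve through a point that it already knows. It can therefore hand a point from user to user and have each of them confirm it. A point with many confirmations is safe to release. The difficulty is that the handing over must be private as well.

We show that deleting a user from the chain cannot make what the others see much less likely. This is clear for a user in the middle, who can only pass the point on or end the chain. The first user has more freedom, but must return a point on a random curve. Its point thus has high min-entropy, and a random curve through it is not much more predictable than a uniformly random curve. Subsampling and random stopping turn this one-sided guarantee into JDP.

\paragraph{Pure privacy.} For $\beta=0$ the first user must have no ability to bias the second user's action. We arrange that actions differ by shifts stored in a hidden table, indexed by pairs of users. Neither user of a pair may be told which entry is read, so we read it by private information retrieval (PIR), \emph{with these two users as the servers}. For the lower bound we show that two independent runs cannot make use of the entries that link them. Among $M$ runs there are $\binom M2$ links, while the number of bits read grows only linearly in $M$.

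\paragraph{The transform.} If the policies themselves are private, two runs can agree on each policy before collecting data for it. We sample each round's policies from their conditional distribution given the earlier ones, averaged over many copies of each earlier episode. Privacy bounds the total divergence from the true process, and a martingale inequality spreads it over the rounds.

\subsection{Further Related Work}

\paragraph{Replicability and differential privacy.} The closest earlier separation is that of \cite{BGH23}. It is computational and assumes rerandomizable encryption; see \cite{NST26} for further computational results. We borrow its guiding idea, that a random solution can be easy to produce when a canonical one is not. Our bounds hold against unbounded computation, and our learners must protect their actions as well as their outputs.

\paragraph{Joint privacy.} Polynomial separations between JDP and the billboard model are known in multitask learning \cite{ABS24}. The recent paper \cite{PJ27} compares JDP with privacy of the whole action trace in bandits.

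\paragraph{Tools.} Upgrading a weak guarantee to differential privacy by sampling goes back to \cite{LQS12,GHLP12}. Our bound for the first user is an instance of the fact that $t$-wise independent hashing condenses entropy \cite{DPW14}. Lemma~\ref{lem:lb} uses Patarin's H-coefficient method \cite{Pat08}. The round-by-round loss in our transform parallels the one in interactive compression \cite{BBCR10}, and Theorem~\ref{thm:cubic} builds on the coin lower bound of \cite{ILPS22}. Theorem~\ref{thm:pure} uses a PIR scheme \cite{PSM26} and a lifting theorem \cite{CFK21} as black boxes.

\subsection{Open Questions}

Can Theorem~\ref{thm:pure} be proved with $\log(SA)=\mathrm{poly}(\lambda)$? Our proof would give this from one-round two-server PIR with polylogarithmic communication. Second, Theorem~\ref{thm:cubic} concerns replicable exploration. If only the output has to be replicable, we do not know whether the cubic cost in Theorem~\ref{thm:transform} can be made quadratic.

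\section{Preliminaries}

We write $z_+=\max\{z,0\}$. States, actions and possible reward values form finite sets. As in \cite{HLYY25}, an episode of $\M$ can be generated by drawing a transition and a reward for every state, action and step in advance. Hence interacting with $\M$ is the same as interacting with i.i.d.\ users. We write $\M^\pi$ for the law of the trajectory under policy $\pi$.

\paragraph{Conventions for our constructions.} Every reward that we do not specify is $0$, and every transition that we do not specify leads to a sink. There is an \emph{idle} action that always leads to the sink. Rewards are paid only at step $1$, and every policy has value $0$ or $1$. If a user reports a state of the wrong format, our learners read it as a fixed default of the right format.

\begin{lemma}[Correlated Sampling \cite{Hol07}]\label{lem:cs}
For every finite set there is a map $\textsc{CorrSamp}(P;\xi)$, taking a distribution $P$ on the set and a random string $\xi$, whose output has law $P$ and which satisfies
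\[
\Pr_\xi[\textsc{CorrSamp}(P;\xi)\ne\textsc{CorrSamp}(P';\xi)]\le2\,\dtv(P,P')\quad\text{for all }P,P'.
\]
\end{lemma}

\section{Private Learning by Relay}

Both of our JDP learners come from one reduction. Let $\Y$ be a finite set of possible answers.

\begin{definition}[Relay]
A \emph{relay} is a randomized procedure that interacts, in order, with the users in a set $J\subseteq[n]$. It learns whether $i\in J$ only when user $i$ arrives. A \emph{move} is an action that it plays, recorded with the index of the user. After any move it may \emph{fail}, and then it makes no more moves. A user with whom it finishes without failing is \emph{confirmed}. At each confirmation the relay holds a \emph{candidate} in $\Y$.
\end{definition}

Fix the users and an index $i$. Call the moves made to users other than $i$ \emph{visible}. For a finite list of moves $v$, let $\pre_J(v)$ be the probability that $v$ is a prefix of the list of visible moves. Let $\con^s_J(v,y)$ be the probability that there is an $s$-th confirmation, and that at that moment the visible moves are exactly $v$ and the candidate is $y$. Write $J-i$ for $J\setminus\{i\}$.

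\begin{definition}[Skippable Relay]
A relay is \emph{$(K,\beta_0)$-skippable} if the following hold for all users, all $J$ and all $i\in J$, where $i$ is the $j$-th smallest element of $J$:
\begin{enumerate}[label=(\roman*)]
\item $\sum_v\big(\pre_J(v)-K\,\pre_{J-i}(v)\big)_+\le\beta_0$.
\item $\con_J^s(v,y)\le K\,\con_{J-i}^{s-1}(v,y)$ for all $v,y$ and all $s\ge\max\{2,j\}$.
\end{enumerate}
\end{definition}

\paragraph{Algorithm \textsc{PrivRelay}.} Given $K\ge1$ and an integer $\tau\ge6$, set
\[
\gamma=\frac{0.01}{H\tau+1},\qquad K'=\frac K\gamma,\qquad p=\frac\alpha{2K'},\qquad n=\Big\lceil\frac{20\tau}p\Big\rceil=O\Big(\frac{KH\tau^2}\alpha\Big).
\]
Put each $i\in[n]$ into $J$ independently with probability $p$. Independently, draw one of the following plans and follow it.
\begin{itemize}
\item \emph{Release-$s$}, for $s\in[\tau]$, has probability $w_s=0.98\cdot2^{s-\tau-1}$. Run the relay until the $s$-th confirmation and output the candidate. If that confirmation never comes, output $\bot$.
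\item \emph{Silent-$s$}, for $0\le s\le H\tau$, has probability $\gamma$. Run the relay until it has made $s$ moves or has ended, and output $\bot$.
\item \emph{Default} has the remaining probability, which is at least $0.01$. Make no moves and output $\bot$. In the \emph{pure variant}, output a uniform element of $\Y$ instead.
\end{itemize}
At every step without a move, play the idle action.

\begin{lemma}[Relays Give Joint Privacy]\label{lem:relay}
Suppose the relay is $(K,\beta_0)$-skippable. Then \textsc{PrivRelay} is $(\alpha,\beta_0+2^{-\tau})$-JDP. If $\beta_0=0$ and $2^\tau\ge|\Y|$, the pure variant is $(\alpha,0)$-JDP. In both variants, with probability at least $0.95$ the plan is a release plan and $|J|\ge\tau$.
\end{lemma}

\begin{proof}
The release plans have total probability $0.98(1-2^{-\tau})$, and $\Pr[|J|\ge\tau]\ge0.99$ by the Chernoff bound. This gives the last claim.

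For privacy, fix the users and $i$, and condition on the set $J_0$ of selected indices other than $i$. The information available to the other users is determined by the visible moves and the output. Let $P_0$ be the law of this pair when the selected set is $J_0$, and $P_1$ its law when the selected set is $J=J_0\cup\{i\}$. Note that $P_0$ does not depend on user $i$. We show that
\begin{equation}\label{eq:dom}
P_1\le K'P_0+\nu
\end{equation}
for a nonnegative measure $\nu$ of mass at most $\beta_0+2^{-\tau}$, with $\nu=0$ in the pure case.

\emph{Output $\bot$.} We have $P_1(v,\bot)\le\pre_J(v)$, and $P_1(v,\bot)=0$ unless $|v|\le H\tau$. For such $v$, the plan Silent-$|v|$ gives $P_0(v,\bot)\ge\gamma\,\pre_{J_0}(v)$. By (i), these outcomes contribute at most $\beta_0$ to $\nu$.

\emph{Output $y\in\Y$.} Let $z(v,y)$ be the contribution of the default plan, which is the same for $P_0$ and $P_1$. Then
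\[
P_1(v,y)=z(v,y)+\sum_{s=1}^\tau w_s\,\con_J^s(v,y),
\]
and likewise for $P_0$ with $J_0$ in place of $J$. The terms with $s<j$ are the same in both sums, as user $i$ has not yet arrived. For $s\ge\max\{2,j\}$, property (ii) gives $w_s\con^s_J\le2Kw_{s-1}\con^{s-1}_{J_0}$. Together with $z$, these terms total at most $(2K+1)P_0(v,y)$.

The only other term is $s=j=1$. It is supported on the empty list $v$ and has total mass at most $w_1\le2^{-\tau}$, which we add to $\nu$. In the pure case it is instead at most $1/|\Y|\le100z(v,y)\le100P_0(v,y)$. Since $K'\ge2K+101$, this proves \eqref{eq:dom}.

Now let $P=(1-p)P_0+pP_1$, and let $P'$ be the corresponding law after replacing user $i$. Then $P'\ge(1-p)P_0$, so
\[
P\le(1-p+pK')P_0+\nu\le\Big(1+\frac{pK'}{1-p}\Big)P'+\nu\le e^\alpha P'+\nu.
\]
Averaging over $J_0$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Hidden Points}

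A \emph{curve with key $k\in\F_q$} is a set $\{(x,kx^t+\phi(x)):x\in\F_q\}$, where $\phi$ is a polynomial of degree less than $t$. There are $q^t$ curves with a given key, and $q^{t-1}$ of them pass through any given point. Curves with different keys share at most $t$ points. For $G\subseteq\F_q^2$, define $\M_G$ as follows.
\begin{enumerate}
\item At step $1$, the action $\act{claim}(y)$, for $y\in\F_q^2$, pays $\one[y\in G]$. The action $\act{explore}$ leads to a uniformly random state $k\in\F_q$.
\item At step $2$, in state $k$, the action $\phi$ selects a curve $c$ with key $k$. The next state is the set $c\cap G$ if it has at most $t$ points, and $\emptyset$ otherwise.
\end{enumerate}
Step $3$ serves only to observe this state. The class consists of all $\M_G$ with $q/2\le|G|\le2q$. Clearly $S,A\le q^{O(t)}$, and a policy is optimal exactly when it claims a point of $G$.

The heights of a uniform curve with a given key, at the $q$ values of $x$, are uniform and $t$-wise independent. If the curve is conditioned to pass through a given point, the other heights are uniform and $(t-1)$-wise independent.

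\begin{lemma}\label{lem:curve}
Let $q/2\le|G|\le2q$ and fix a key. A uniform curve meets $G$ with probability at least $1/3$. A uniform curve, or a uniform curve through a given point, contains more than $t$ points of $G$ with probability at most $1/(12t)$.
\end{lemma}

\begin{proof}
The count $|c\cap G|$ is a sum of pairwise independent indicators, one for each $x$. Its mean is $m=|G|/q\in[1/2,2]$. By the second moment method it is positive with probability at least $m^2/(m+m^2)\ge1/3$. If it exceeds $t$, then some $t-1$ of the unconditioned indicators equal $1$. By a union bound, this has probability at most $m^{t-1}/(t-1)!$, which is at most $1/(12t)$ for $t\ge10$.
\end{proof}

\subsection{The Generative Model}

Use the shared string to draw uniform curves with key $0$, and sample their step-$2$ transitions. Claim the first point found. These transitions are deterministic, so the learner is $0$-replicable on the class. By Lemma~\ref{lem:curve}, each sample finds a point with probability at least $1/4$. This proves part 1.

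\subsection{The Private Learner}

Let $\Y=\F_q^2$. The relay treats each selected user as follows.
\begin{enumerate}
\item Play $\act{explore}$ and read the key.
\item Play a curve $c$ with that key. For the first selected user, $c$ is uniform. For later users, $c$ is uniform among the curves through the candidate.
\item Read the reply $E$. Fail unless $E$ is a nonempty subset of $c$ with at most $t$ points.
\item For the first selected user, choose the candidate uniformly from $E$. For later users, fail unless $E$ contains the candidate.
\end{enumerate}

\begin{lemma}\label{lem:skip}
This relay is $(2t,\,t2^{1-t})$-skippable.
\end{lemma}

\begin{proof}
Fix the users, which also fixes their keys. Suppose first that $i$ is not the first element of $J$. Use the same coins for the other users in the runs on $J$ and $J-i$. User $i$ either ends the run or leaves the candidate unchanged. So the visible moves on $J$ are a prefix of those on $J-i$. Moreover, for $s\ge j$, an $s$-th confirmation on $J$ is matched by an $(s-1)$-th confirmation on $J-i$ with the same visible moves and candidate. Both conditions thus hold with $K=1$ and $\beta_0=0$.

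Now let $i$ be the first element of $J$. The case $J=\{i\}$ is trivial, so let $l$ be the second. Let $\mu(y)$ be the probability that user $i$ is confirmed with candidate $y$. For this to happen $y$ must lie on a uniform curve, so
\[
\mu(y)\le1/q\qquad\text{and}\qquad\textstyle\sum_y\mu(y)\le1 .
\]
Consider the event that user $l$ is sent the curve $c$ and is confirmed with candidate $y$. On $J$ it has probability at most $\mu(y)q^{1-t}\le q^{-t}$. If it is possible on $J$, then the reply of user $l$ to $c$ passes the test in step 3 and contains $y$. In that case it has probability at least $q^{-t}/t$ on $J-i$, where $l$ is the first user. After this event the two runs continue with the same law. This proves (ii), and it shows that $\pre_J(v)\le t\,\pre_{J-i}(v)$ whenever $|v|\ge3$. For $|v|\le1$ we trivially have $\pre_J(v)\le\pre_{J-i}(v)$.

It remains to treat the lists $v$ that consist of the two moves $\act{explore}$ and $c$ to user $l$. For these,
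\[
\pre_{J-i}(v)=q^{-t},\qquad\pre_J(v)=q^{-t}Z(c),\qquad\text{where }Z(c)=q\sum_{y\in c}\mu(y).
\]
For a uniform curve $c$, we can write $Z=\sum_xZ_x$, with one term for each point of $c$. The $Z_x$ lie in $[0,1]$, are $t$-wise independent, and satisfy $\sum_x\E Z_x\le1$. Expand $Z^t$ and group the terms by the partition of $[t]$ that records which indices coincide. Each group has expectation at most $1$, so $\E Z^t\le t^t$. The sum in (i) therefore equals
\[
\E(Z-2t)_+\le\frac{\E Z^t}{(2t)^{t-1}}\le t2^{1-t}.\qedhere
\]
\end{proof}

Run \textsc{PrivRelay} with $K=2t$ and $\tau=t$. It uses $O(t^3/\alpha)$ episodes. It is $(\alpha,\beta)$-JDP by Lemma~\ref{lem:relay}, since $(2t+1)2^{-t}\le2^{-t/2}\le\beta$.

On $\M_G$ every candidate lies in $G$. By Lemma~\ref{lem:curve}, if $|J|\ge t$ then the relay confirms its first $t$ users with probability at least $1/3-t/(12t)=1/4$. So the output is a point of $G$ with probability at least $0.95/4$, and otherwise it is $\bot$. Run $O(\log(1/\delta))$ independent copies on disjoint sets of users, and claim the first output other than $\bot$. Each user affects only one copy, so privacy is unchanged. This proves part 2.

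\subsection{The Lower Bound}

\begin{lemma}\label{lem:lb}
Let $G$ contain each point independently with probability $1/q$. For any learner that uses $n$ episodes, two runs on $\M_G$ with a shared random string output claims of the same point of $G$ with probability at most $3t(n+1)^2/q$.
\end{lemma}

\begin{proof}
Draw the keys of all episodes in advance. Except with probability $n^2/q$, no key occurs in both runs. Fix such keys and the shared string. Each run is now a deterministic decision tree on the membership bits of $G$. It simulates an episode by querying either one point or all the points of one curve. We also let it query the point that it finally claims.

Let $B,B'$ be the sets queried along a leaf of the first tree and a leaf of the second. Since the keys differ, $|B\cap B'|\le t(n+1)^2$ for every pair of leaves. Call the pair \emph{clean} if both leaves report every point of $B\cap B'$ as absent from $G$. If the runs claim the same point of $G$, they reach a pair that is not clean.

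Compare this with the experiment in which the second tree runs on an independent copy $G'$ of $G$. The probability of reaching a given clean pair in the real experiment equals its probability in the independent experiment divided by $(1-1/q)^{|B\cap B'|}$. So an unclean pair is no more likely in the real experiment than in the independent one.

Whether a decision tree queries a bit does not depend on the value of that bit. In the independent experiment, the event $y\in B\cap B'$ is therefore independent of the event $y\in G$, and also of the event $y\in G'$. Summing over $y$, the pair is unclean with probability at most $2\,\E|B\cap B'|/q\le2t(n+1)^2/q$. Adding $n^2/q$ proves the lemma.
\end{proof}

By Chebyshev's inequality, $\M_G$ belongs to the class with probability at least $1-4/q\ge1/2$. A weakly replicable learner thus satisfies $0.05\le3t(n+1)^2/q$. This proves part 3 and completes the proof of Theorem~\ref{thm:main}.

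\begin{remark}
The lower bound uses only that each run is confined to the keys that it has drawn. It therefore also holds for the number of samples of a learner that may return to any state it has visited. Also, spelling out each action bit by bit gives the same episodic separation with $A=2$, $H=O(t\log q)$ and $S\le q^{O(t)}$.
\end{remark}

\section{Proof of Theorem~\ref{thm:pure}: Pure Privacy}

We need two results from the literature. In a \emph{two-server PIR scheme}, a client uses an index $e$ and random coins to produce one query for each of two servers. Each answer is a function of the query and the database. The client recovers bit $e$ of the database from $e$, its coins and the two answers. The scheme is \emph{perfect} if recovery never errs and the law of each query, taken alone, does not depend on $e$.

\begin{theorem}[{\cite[Theorem 22]{PSM26}}]\label{thm:pir}
For databases of $D$ bits there is a perfect one-round two-server PIR scheme with communication $2^{O((\log\log D)^2)}$.
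\end{theorem}

The earlier scheme of Dvir and Gopi \cite{DG16} can be used instead. It gives Theorem~\ref{thm:pure} with $\log(SA)\le2^{O(\sqrt{\lambda\log\lambda})}$, which still rules out a polynomial transform.

For $T\in\{0,1\}^D$, an \emph{encoding} of $T$ is a pair $X,X'\in(\{0,1\}^d)^D$ with $\langle X_e,X'_e\rangle\equiv T_e\pmod2$ for all $e$. We use the following weak form of the randomized lifting theorem for inner product.

\begin{theorem}[\cite{CFK21}]\label{thm:lift}
Let $d=\lceil c\log D\rceil$ for a sufficiently large absolute constant $c$. For every deterministic two-party protocol on $(X,X')$ that communicates $C$ bits, where $1\le C\le D$, there is a randomized decision tree with $O(C)$ queries and the following property. For every $T$, its output on $T$ is within total variation distance $o(1)$ of the protocol's transcript on a uniform encoding of $T$. The $o(1)$ term depends only on $D$ and vanishes as $D\to\infty$.
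\end{theorem}

\subsection{The Class}

Let $N=2^\lambda$, let $\Gamma=\F_2^\lambda$, and let $\Y=\Gamma^2$. An instance consists of \emph{tags} $\theta:\Gamma\to\Gamma$, \emph{offsets} $g:\Gamma\to\Gamma$, \emph{labels} $F:\Gamma\to\Y$, and an encoding $(X,X')$ of the following table. A \emph{key} $k=(j,w)\in\Gamma^2$ is \emph{valid} if $w=\theta(j)$, and we write $g(k)$ for $g(j)$. Set
\[
T(k,k')=\begin{cases}g(k)+g(k')&\text{if $k$ and $k'$ are valid,}\\0&\text{otherwise.}\end{cases}
\]
We regard $T$ as a string of $D=\lambda N^4$ bits.

An entry $T(k,k')$ is determined by $d\lambda$ bits of $X$ and $d\lambda$ bits of $X'$. Retrieve each bit by an independent run of Theorem~\ref{thm:pir}, treating $X$ and $X'$ as separate databases. Bundle all queries to the first server into a \emph{first query}, and all queries to the second server into a \emph{second query}. The law of either bundle does not depend on $(k,k')$. A bundle and its answer have at most $\ell=\lambda^{O(\log\lambda)}$ bits. Each answer consists of a part computed from $X$ and a part computed from $X'$.

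Let $n=O(\lambda^2/\alpha)$ be the number of episodes of \textsc{PrivRelay} for $K=1$, $H=4$ and $\tau=2\lambda$. The MDP of an instance is as follows.
\begin{enumerate}
\item At step $1$, $\act{claim}(y)$ pays $\one[y\in F(\Gamma)]$, and $\act{explore}$ leads to a uniform valid key $k$.
\item At step $2$, an action is a list of $n$ queries, each marked as first or second. The next state consists of $k$ and the $n$ answers.
\item At step $3$, an action is a shift $r\in\Gamma$. The next state is the label $F(g(k)+r)$.
\end{enumerate}
Thus $\log(SA)=O(n\ell)=\lambda^{O(\log\lambda)}$.

\subsection{The Private Learner}

The relay treats a selected user $l$ as follows.
\begin{enumerate}
\item Play $\act{explore}$ and read the key $k_l$.
\item Play a list of $n$ queries. For $m\ge l$, slot $m$ holds a fresh sample from the law of a first query. For an unselected $m<l$, it holds a fresh sample from the law of a second query. For a selected $m<l$, draw client coins for the entry $(k_m,k_l)$, conditioned on the first query being the one in slot $l$ of user $m$, and put the resulting second query in slot $m$.
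\item For each selected $m<l$, decode the two answers into a value $\Delta_{ml}\in\Gamma$.
\item If $l$ is the first selected user, draw $r_l\in\Gamma$ uniformly. Otherwise, fail unless $r_m+\Delta_{ml}$ is the same for all selected $m<l$, and let $r_l$ be this value.
\item Play $r_l$ and read the label. The first selected user's label becomes the candidate. For later users, fail unless the label equals the candidate.
\end{enumerate}

\begin{lemma}
This relay is $(1,0)$-skippable.
\end{lemma}

\begin{proof}
Fix the users, and hence their keys. We may then draw all lists and client coins in advance, independently for each pair of indices. Whether $i$ is selected affects only slot $i$ of each other user's list. By perfect privacy, these slots have the same joint law in both cases, and they are independent of the other slots and of the coins of pairs that avoid $i$. So we can couple the runs on $J$ and $J-i$ to use the same lists for all users other than $i$, and the same coins for pairs that avoid $i$. The values $\Delta_{ml}$ with $m,l\ne i$ then agree.

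We next couple the shifts. If $i$ is not first in $J$, use the same initial shift in both runs. If $i$ is first and $l$ is second, give user $l$ the shift $r_i+\Delta_{il}$ in the run on $J-i$. Users answer their lists before they see their shifts, so $\Delta_{il}$ is determined by the lists and coins. Hence $r_i+\Delta_{il}$ is uniform and independent of the lists and coins, as required. The case $J=\{i\}$ is trivial.

Under this coupling, the tests of the run on $J-i$ are implied by those of the run on $J$. By induction over the users, until the run on $J$ fails, both runs make the same visible moves and confirm the same users other than $i$ with the same candidate. This gives (i) and (ii).
\end{proof}

On an MDP of the class, $\Delta_{ml}=g(k_m)+g(k_l)$. So $g(k_l)+r_l$ is the same for all selected users, the relay never fails, and the candidate lies in $F(\Gamma)$. Since $2^\tau=|\Y|$, the pure variant of Lemma~\ref{lem:relay} gives the upper bound in Theorem~\ref{thm:pure}.

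\subsection{The Lower Bound}

Consider a learner that uses $Q$ episodes. Put $C=Qn\ell$ and suppose that $C\le N^{1/5}$. Draw $\theta$, $g$, $F$ and then the encoding uniformly, and fix the shared string. We show that two runs claim the same element of $F(\Gamma)$ with probability $o(1)$ as $\lambda\to\infty$. It follows that a weakly replicable learner has $Q>N^{1/5}/(n\ell)=2^{\Omega(\lambda)}$.

\paragraph{Step 1: Removing the labels.} Let $I_a$ be the set of inputs $g(k)+r$ at which run $a$ evaluates $F$. Change the experiment so that a claim is rewarded only if its label has already appeared in the same run. Given everything except $F$, and given the history of one run, $F$ is uniform on the inputs that this run has not evaluated. So a label that the run has not seen lies in $F(\Gamma)$ with probability at most $N/|\Y|=1/N$. Except with probability $2(Q+1)/N$, the change has no effect and every correct output is a label seen in its own run.

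If both runs have seen one label, then either $I_1\cap I_2\ne\emptyset$ or $F$ collides on two evaluated inputs. A collision has probability at most $2Q^2/N^2$. So it suffices to bound $\Pr[I_1\cap I_2\ne\emptyset]$. This probability does not change if we give each run $a$ its own independent uniform label function $F_a$, because the two experiments agree until a common input is evaluated.

\paragraph{Step 2: Runs as protocols.} Draw the list $\kappa_a$ of the $Q$ keys of run $a$ in advance, and let $o_a$ be the offset of its first key. Define
\[
\sigma_a=\Big(\kappa_a,\ \big(g(k)+o_a\big)_{k\in\kappa_a},\ F_a(o_a+\cdot\,)\Big).
\]
Given $\sigma_a$, the run needs only the answers to its queries. It is therefore a deterministic protocol with at most $C$ bits between a party holding $X$ and a party holding $X'$. Its transcript and $\sigma_a$ determine the set $\tilde I_a=I_a+o_a$. We keep the definition $I_a=\tilde I_a+o_a$ when we run this protocol on encodings of other tables.

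\paragraph{Step 3: Erasing the links between two runs.} Consider $M=\lceil N^{1/4}\rceil$ independent runs on the same instance. Condition on all their keys being distinct, which changes probabilities by at most $(MQ)^2/N=o(1)$. For $a\neq b$, let $T^{ab}$ be $T$ with all entries that join a key of $\kappa_a$ to a key of $\kappa_b$ set to zero.

Fix $\theta$, $g$ and all the $\sigma_a$, and apply Theorem~\ref{thm:lift} to the concatenation of the $M$ protocols. The resulting tree makes $O(MC)$ queries. The $\binom M2$ sets of erased entries are disjoint. So for a uniformly random pair $\{a,b\}$, the tree on input $T$ queries the set of that pair with probability $O(C/M)=o(1)$. If it does not, it gives the same output on $T^{ab}$.

Thus, on average over pairs, encoding $T^{ab}$ in place of $T$ changes $\Pr[I_a\cap I_b\ne\emptyset]$ by $o(1)$. After we average over $\theta$, $g$ and the $\sigma_a$, all pairs are symmetric. It therefore suffices to bound $\Pr[I_1\cap I_2\ne\emptyset]$ when $T^{12}$ is encoded.

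\paragraph{Step 4: The remaining table hides the relative offset.} Apply Theorem~\ref{thm:lift} again, now to runs $1$ and $2$ alone. This tree depends only on $(\sigma_1,\sigma_2)$ and makes $O(C)$ queries. Let $T^0$ agree with $T$ on $\kappa_1\times\kappa_1$ and on $\kappa_2\times\kappa_2$, and be zero elsewhere. Then $T^0$ is determined by $(\sigma_1,\sigma_2)$. It differs from $T^{12}$ only at entries that involve a valid key outside $\kappa_1\cup\kappa_2$.

The tags of those keys are uniform and independent of $(\sigma_1,\sigma_2)$. So each query made on $T^0$ hits such an entry with probability at most $2/N$. Up to an error of $O(C/N)+o(1)$, we may thus generate $\tilde I_1$ and $\tilde I_2$ by running the tree on $T^0$. These sets are then independent of $o_1+o_2$, which is uniform given $(\sigma_1,\sigma_2)$. Finally, $I_1$ meets $I_2$ only if $o_1+o_2\in\tilde I_1+\tilde I_2$. This has probability at most $Q^2/N=o(1)$, which completes the proof of Theorem~\ref{thm:pure}.

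\section{Proof of Theorem~\ref{thm:transform}: From Private Policies to Replicable Exploration}

Write $b=(b_1,\dots,b_{R+1})$ for the announcements of the private learner. Here $b_r$ lists the policies of round $r$, and $b_{R+1}$ is the output. Let $\pi_i$ be the policy that $b$ assigns to episode $i$.

For trajectories $o=(o_1,\dots,o_n)$, let $W(b_{\le r}\mid o)$ be the probability that the learner announces $b_1,\dots,b_r$ when it is fed these trajectories. It depends only on the trajectories of rounds before $r$, and summing it over $b_r$ gives $W(b_{<r}\mid o)$. On an MDP $\M$, the law of the announcements is
\[
P(b_{\le r})=\E_{o_i\sim\M^{\pi_i}}W(b_{\le r}\mid o),
\]
where the $o_i$ are independent. Given datasets $\D_i$ of trajectories, define $\hat P$ by the same formula, with each $o_i$ drawn uniformly from $\D_i$.

\paragraph{Algorithm \textsc{RepSimulate}.} Let $m=\lceil700(R+1)n\alpha^2/\rho^2\rceil$. For $r=1,\dots,R+1$:
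\begin{enumerate}
\item Set $b_r=\textsc{CorrSamp}(\hat P(\cdot\mid b_{<r});\xi_r)$, where $\hat P(b_r\mid b_{<r})=\hat P(b_{\le r})/\hat P(b_{<r})$ and $\xi_r$ is a fresh part of the shared string. This uses only the datasets of earlier rounds.
\item If $r\le R$, run each policy $\pi_i$ of $b_r$ for $m$ episodes to obtain $\D_i$. Otherwise output $b_{R+1}$.
\end{enumerate}
The algorithm uses $nm=O(n+Rn^2\alpha^2/\rho^2)$ episodes.

\paragraph{Correctness.} Let $\Lambda_b$ be the law of independent datasets $\D_i\sim(\M^{\pi_i})^{\otimes m}$. The algorithm produces $(b,\D)$ with probability $\hat P(b)\Lambda_b(\D)$. Summing over $\D$ gives $P(b)$, so the output distribution is unchanged.

\paragraph{Replicability.} In the rest of this section, expectations are taken under the reference law $P(b)\Lambda_b(\D)$. Put $L_0=1$ and $L_r=\hat P(b_{\le r})/P(b_{\le r})$. This is the likelihood ratio of the algorithm's law to the reference law on the first $r$ announcements and their datasets, so $(L_r)$ is a martingale. Let $\Phi(x)=(x-1)^2/(x+1)$.

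\begin{lemma}\label{lem:div}
$\E\,\Phi(L_{R+1})\le\eta$, where $\eta=n(7\alpha^2/m+12\beta)$.
\end{lemma}

\begin{proof}
Let $Z_i=\E[L_{R+1}\mid b,\D_1,\dots,\D_i]$, so that $Z_0=1$ and $Z_n=L_{R+1}$. Fix $i$, condition on $b,\D_1,\dots,\D_{i-1}$, and write $Z=Z_{i-1}$. Define
\[
h(o_i)=\E\,W(b\mid o)/P(b),
\]
where the expectation is over $o_l\sim\D_l$ for $l<i$ and $o_l\sim\M^{\pi_l}$ for $l>i$. Then $Z_i$ is the average of $h$ over $\D_i$, and $Z$ is the mean of $h$ under $\M^{\pi_i}$.

Let $\tilde h$ be $h$ clipped to the interval $[e^{-\alpha}Z,e^\alpha Z]$, and let $\zeta$ be the mean of $|h-\tilde h|$ under $\M^{\pi_i}$. Applying Jensen's inequality at each end of the interval gives
\[
\zeta\le2\,\E_{o_i,o_i'\sim\M^{\pi_i}}\big(h(o_i)-e^\alpha h(o_i')\big)_+ .
\]
Let $u$ be a list of i.i.d.\ users of $\M$, and let $u'$ be $u$ with user $i$ resampled. Write $u(b)$ for the trajectories of these users under the policies in $b$. For fixed $u$, the law of the announcements is $b\mapsto W(b\mid u(b))$. Average the last display over the conditioning and apply Jensen's inequality again. By policy privacy,
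\begin{equation}\label{eq:clip}
\E\,\zeta\le2\,\E_{u,u'}\sum_b\big(W(b\mid u(b))-e^\alpha W(b\mid u'(b))\big)_+\le2\beta .
\end{equation}

Return to the conditional law, and let $\tilde Z$ be the average of $\tilde h$ over $\D_i$. Then $\tilde Z\ge Z/e$, its variance is at most $Z^2\sinh^2(\alpha)/m$, and $\E|Z_i-\tilde Z|\le\zeta$. On $[0,\infty)$ the function $\Phi$ is $3$-Lipschitz, and $\Phi''(x)=8/(1+x)^3$. A Taylor expansion about the mean of $\tilde Z$ gives
\[
\E\,\Phi(Z_i)\le\Phi(\E\tilde Z)+\frac{4Z^2\sinh^2\alpha}{m(1+Z/e)^3}+3\zeta\le\Phi(Z)+\frac{7\alpha^2}m+6\zeta .
\]
Here we used $Z^2/(1+Z/e)^3\le4e^2/27$ and $\sinh\alpha\le1.2\alpha$. Take expectations, apply \eqref{eq:clip}, and sum over $i$.
\end{proof}

Define an ideal sequence by $b_r^*=\textsc{CorrSamp}(P(\cdot\mid b^*_{<r});\xi_r)$. It depends only on $\M$ and the shared string. By Lemma~\ref{lem:cs}, the probability that the algorithm first departs from it in round $r$ is at most the mean, under the algorithm's law, of $2\dtv(\hat P(\cdot\mid b_{<r}),P(\cdot\mid b_{<r}))$. After a change of measure, this mean is
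\[
\E\Big[L_{r-1}\sum_{b_r}\big|\hat P(b_r\mid b_{<r})-P(b_r\mid b_{<r})\big|\Big]=\E|L_r-L_{r-1}| .
\]
Write $L_{R+1}-1=U+V$, where $U$ is the part on $\{L_{R+1}\le2\}$ and $V$ is the rest. Both $U^2$ and $|V|$ are at most $3\Phi(L_{R+1})$. The process $L_r-1$ is the sum of the Doob martingales of $U$ and $V$. For the first we use orthogonality of the increments and Cauchy--Schwarz. For the second, each increment has mean absolute value at most $2\E|V|$. Hence
\[
\Pr[b\ne b^*]\le\sum_{r=1}^{R+1}\E|L_r-L_{r-1}|\le\sqrt{3(R+1)\eta}+6(R+1)\eta .
\]
The choice of $m$ and the bound on $\beta$ give $(R+1)\eta\le\rho^2/50$, so the right side is at most $\rho/2$. Two runs therefore both follow $b^*$ with probability at least $1-\rho$. This proves Theorem~\ref{thm:transform}.

\section{Lower Bounds for Replicable and Private Exploration}

\subsection{Proof of Theorem~\ref{thm:cubic}}

An instance has biases $p_1,\dots,p_k\in[0,1]$ and passwords $w_t^z\in\{z\}\times[N]$, for $t\in[k]$ and $z\in\{0,1\}$. We take $N=\lceil10k^3/\rho^3\rceil$. The actions at step $1$ are pairs $(t,w)$ with $t\in[k+1]$ and $w\in\{0,1\}\times[N]$. Such an action is \emph{accepted} if $t=1$ or $w\in\{w_{t-1}^0,w_{t-1}^1\}$. An accepted action with $t\le k$ flips coin $t$, that is, draws $z\sim\mathrm{Bern}(p_t)$, and leads to the state $w_t^z$. An accepted action with $t=k+1$ pays $1$.

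\paragraph{The private learner.} We use the stability-based histogram (see \cite{BNS16}). For $s=O(\log(k/\beta)/\alpha)$, it is an $(\alpha,\beta)$-private algorithm on lists of $s$ items from any finite domain, and it returns an item of the list or $\bot$. If some item fills half of the list, it returns $\bot$ with probability at most $1/(20k)$. In round $t$, play an accepted action $(t,\cdot)$ for $s$ episodes, and use the histogram to choose the password for the next round. The rounds use disjoint users, so this learner is policy private. It succeeds with probability at least $0.95$.

\paragraph{The lower bound.} Treat the output as one more deployed policy, and let $Q$ be the resulting number of episodes. We may assume $Q\le k^3/\rho^2$. Draw the passwords uniformly, and let $p_t=\sin^2\varphi_t$ for independent uniform $\varphi_t\in[0,\pi/2]$. A run \emph{guesses} if it submits a correct password that it has not observed. This has probability at most $Q/N\le\rho/10$. We stop a run just before it guesses.

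Let $\sigma_t$ be the list of a run's policies up to and including its first accepted action $(t,\cdot)$, if there is one. Let $E_t$ be the event that $\sigma_t$ exists in both runs and is the same in both. Since no guess is ever played, $E_1\supseteq\dots\supseteq E_{k+1}$. Accuracy and replicability give $\Pr[E_{k+1}]\ge0.7$, and in particular $Q\ge k$.

Let $m=\lceil10Q/k\rceil$. If the first accepted action $(t+1,\cdot)$ of the first run comes after at most $m$ flips of coin $t$, let $X_t\in\{0,1\}$ be the bit of its password. Otherwise let $X_t=\infty$. Define $X_t'$ in the same way for the second run. On $E_{k+1}$, at most $k/10$ of the $X_t$ are infinite, so
\begin{equation}\label{eq:fast}
\sum_{t=1}^k\Pr[E_t\text{ and }X_t\ne\infty]\ge0.63k .
\end{equation}

Condition on $E_t$, $\sigma_t$, the passwords, the shared string and $p_1,\dots,p_{t-1}$. Up to the first flip of coin $t$, the histories of the two runs are i.i.d.\ and independent of $\varphi_t$. No later coin is flipped before $X_t$ is decided. Given $\varphi_t$, the variables $X_t$ and $X_t'$ are therefore i.i.d., and each is a randomized function of $m$ flips of coin $t$.

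Let $f_z(\varphi)=\Pr[X_t=z\mid\varphi_t=\varphi]$. One flip at $\varphi$ and one at $\varphi'$ have Bhattacharyya coefficient $\cos(\varphi-\varphi')$, so
\[
|f_z(\varphi)-f_z(\varphi')|\le\sqrt{1-\cos^{2m}(\varphi-\varphi')}\le\sqrt m\,|\varphi-\varphi'| .
\]
Also $f_1(0)=f_0(\pi/2)=0$, because an unobserved password is never played.

Call the conditioning \emph{fast} if under it $X_t\ne\infty$ with probability at least $1/2$. In that case some $f_z$ reaches $1/4$, so it lies in $[1/8,1/4]$ on a set of length at least $1/(8\sqrt m)$. On that set $\Pr[X_t\ne X_t']\ge2f_z(1-f_z)\ge7/32$. Under a fast conditioning, then, $X_t\ne X_t'$ with probability at least $1/(60\sqrt m)$. By \eqref{eq:fast}, $\sum_t\Pr[E_t\text{ and fast}]\ge0.63k-k/2$. Hence
\[
\sum_{t=1}^k\Pr[E_t\text{ and }X_t\ne X_t']\ge\frac{0.13k}{60\sqrt m}.
\]
These events are disjoint, since $E_{t+1}$ implies $X_t=X_t'$. Each implies that some run guesses or that the runs deploy different policies. So the sum is at most $2\rho$, which gives $m=\Omega(k^2/\rho^2)$. As $m\le11Q/k$, we obtain $Q=\Omega(k^3/\rho^2)$. \qed

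\subsection{Proof of Proposition~\ref{prop:converse}}

An instance is a function $\theta:[N]\to[N]$ and a secret $y^*\in[N]$. There are three kinds of action at step $1$. The action $\act{ask}$ leads to the state $(j,\theta(j))$ for a uniform $j$. The action $\act{use}(j,w)$ leads to the state $y^*$ if $w=\theta(j)$. The action $\act{claim}(y)$ pays $\one[y=y^*]$. One $\act{ask}$ followed by one $\act{use}$ reveals $y^*$, which gives the replicable learner.

Now take a $(1,\beta)$-JDP learner with $n$ episodes and a uniformly random instance. Let $j_i$ be the index that user $i$ would reveal. Let $E_i$ be the event that another user is given an action $\act{use}(j_i,\cdot)$ at step $1$. If user $i$ is replaced by a fixed user, the other users' actions are independent of $j_i$, and this event has probability at most $n/N$. By JDP, $\Pr[E_i]\le en/N+\beta$.

Consider the first correct use, claim or output, if there is one. If no $E_i$ occurs, it names a value $\theta(j)$ or $y^*$ that has not been revealed. Up to that moment, the run agrees with one in which every use and claim is rejected. In that run, each attempt to name an unrevealed value is correct with probability $1/N$. So the learner succeeds with probability at most
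\[
n\Big(\frac{en}N+\beta\Big)+\frac{n+1}N .
\]
For this to reach $1/2$ we need $n=\Omega(\min\{\sqrt N,1/\beta\})$ as $N$ grows. \qed

\begin{thebibliography}{BBCR10}\small
\bibitem[ABS+24]{ABS24} M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: modeling and separations. arXiv preprint, 2024.
\bibitem[BBCR10]{BBCR10} B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC 2010.
\bibitem[BGH+23]{BGH23} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.
\bibitem[BNS16]{BNS16} M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. ITCS 2016.
\bibitem[CFK+21]{CFK21} A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. SIAM J. Comput., 2021.
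\bibitem[CZ22]{CZ22} S. R. Chowdhury, X. Zhou. Differentially private regret minimization in episodic Markov decision processes. AAAI 2022.
\bibitem[DG16]{DG16} Z. Dvir, S. Gopi. 2-server PIR with subpolynomial communication. J. ACM, 2016.
\bibitem[DPW14]{DPW14} Y. Dodis, K. Pietrzak, D. Wichs. Key derivation without entropy waste. EUROCRYPT 2014.
\bibitem[EHK+25]{EHK25} E. Eaton, M. Hussing, M. Kearns, A. Roth, S. B. Sengupta, J. Sorrell. Replicable reinforcement learning with linear function approximation. arXiv preprint, 2025.
\bibitem[EHKS23]{EHKS23} E. Eaton, M. Hussing, M. Kearns, J. Sorrell. Replicable reinforcement learning. NeurIPS 2023.
\bibitem[GHLP12]{GHLP12} J. Gehrke, M. Hay, E. Lui, R. Pass. Crowd-blending privacy. CRYPTO 2012.
\bibitem[GKM21]{GKM21} B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS 2021.
\bibitem[HHR+16]{HHR16} J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. SIAM J. Comput., 2016.
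\bibitem[HLYY25]{HLYY25} M. Hopkins, S. Liu, C. Ye, Y. Yoshida. From generative to episodic: sample-efficient replicable reinforcement learning. arXiv:2507.11926.
\bibitem[Hol07]{Hol07} T. Holenstein. Parallel repetition: simplifications and the no-signaling case. STOC 2007.
\bibitem[ILPS22]{ILPS22} R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
\bibitem[KPRU14]{KPRU14} M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.
\bibitem[KVYZ23]{KVYZ23} A. Karbasi, G. Velegkas, L. F. Yang, F. Zhou. Replicability in reinforcement learning. NeurIPS 2023.
\bibitem[LQS12]{LQS12} N. Li, W. Qardaji, D. Su. On sampling, anonymization, and differential privacy. ASIACCS 2012.
\bibitem[NST26]{NST26} M. Noivirt, J. Sorrell, E. Tsfadia. Computationally efficient replicable learning of parities and applications. arXiv:2602.09499.
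\bibitem[Pat08]{Pat08} J. Patarin. The ``coefficients H'' technique. SAC 2008.
\bibitem[PJ27]{PJ27} The price of joint differential privacy in bandits. arXiv:2612.44592.
\bibitem[PSM26]{PSM26} Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483.
\bibitem[VBKW20]{VBKW20} G. Vietri, B. Balle, A. Krishnamurthy, Z. S. Wu. Private reinforcement learning with PAC and regret guarantees. ICML 2020.
\end{thebibliography}

\end{document}
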